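\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{{\rm E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\A}{{\bm A}}
\newcommand{\I}{{\bm I}}
\newcommand{\J}{{\bm J}}
\newcommand{\V}{{\bm V}}
\newcommand{\X}{{\bm X}}
\newcommand{\Y}{{\bm Y}}
\newcommand{\y}{{\bm y}}
\newcommand{\bh}{{\bm h}}
\newcommand{\bH}{{\bm H}}
\newcommand{\bP}{{\bm P}}
\newcommand{\bSi}{{\bm\Sigma}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\bde}{{\bm\delta}}
\newcommand{\bom}{{\bm\omega}}
\newcommand{\bmuh}{\widehat{\bm\mu}}
\newcommand{\bnuh}{\widehat{\bm\nu}}
\newcommand{\bthh}{\widehat{\bm\theta}}

\begin{document}

\begin{frontmatter}

\title{A short proof of minimaxity for Bayesian double shrinkage in $k$-sample problems}
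\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with the hierarchical Bayes estimator of $k$ normal mean vectors proposed by Imai, Kubokawa and Ghosh, which moves the sample means toward their pooled mean and the pooled mean toward zero.
We give a short, self-contained proof of their theorem on its minimaxity and admissibility.
After rescaling, the posterior distribution of the hyperparameters is a fixed gamma hierarchy truncated to a rectangle, and the data only move the sides of the rectangle.
The required properties of the shrinkage functions then follow by conditioning.
The proof covers the whole range of the original theorem and gives admissibility under a weaker condition.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider $k$ normal populations with a common unknown scale, summarized by independent statistics
\begin{equation}
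\X_1\sim\Nc_p(\bmu_1,\sigma^2\V_1),\quad\ldots,\quad\X_k\sim\Nc_p(\bmu_k,\sigma^2\V_k),\quad S/\sigma^2\sim\chi^2_{(n)},
\label{eqn:model}
\end{equation}
where the positive definite matrices $\V_i$ are given.
Stack the $\X_i$ and the $\bmu_i$ into vectors $\X$ and $\bmu$ of length $pk$, and write $\bom=(\bmu,\sigma^2)$.
An estimator $\bde$ of $\bmu$ is judged by its risk $R(\bom,\bde)$, the expectation of the loss
\begin{equation}
\frac{1}{\sigma^2}\sum_{i=1}^k(\bde_i-\bmu_i)^\top\V_i^{-1}(\bde_i-\bmu_i).
\label{eqn:loss}
\end{equation}

If the means are thought to be close to each other, it is natural to move each $\X_i$ toward the pooled estimator
$$
\bnuh=\A\sum_{i=1}^k\V_i^{-1}\X_i,\qquad \A=(\V_1^{-1}+\cdots+\V_k^{-1})^{-1}.
$$
Ghosh and Sinha \cite{gs1988} studied Bayes estimators of this type for two samples, and Perron \cite{perron1993} proposed shrinking the pooled estimator as well.
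Imai, Kubokawa and Ghosh \cite{ikg} obtained both effects from one hierarchical prior.
Their main result, Theorem~5 of \cite{ikg}, gives conditions under which the posterior mean is minimax and admissible.
It extends the work of Strawderman \cite{straw1971,straw1973} on a single mean vector, which builds on Baranchik's principle \cite{bar1970} that a monotone and suitably bounded shrinkage function yields minimaxity.
For other developments in Bayes minimax estimation, see \cite{bsg2026,ikg2,ms2020}.

The difficulty is that the two shrinkage functions are coupled through the unknown scale.
The proof in \cite{ikg}, the only one we know of, starts from an unbiased risk estimator for a pair of functions of three variables.
Monotonicity is then verified by four differentiations of ratios of multiple integrals, with covariance inequalities under three auxiliary distributions, and the upper bounds come from evaluating triple integrals.

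In this paper, we keep Baranchik's principle and remove these computations.
The main observation is that each shrinkage function is the mean of one coordinate of a \emph{fixed} random vector $(W_1,W_2,T)$ truncated to a rectangle, where $W_1$ and $W_2$ are independent gamma variables given $T$.
Monotonicity says that this mean increases when the rectangle is enlarged, which conditional independence reduces to a one-dimensional fact.
The upper bound is the mean without truncation.
The risk can then be bounded one orthogonal block at a time.

In Section~\ref{sec:rep}, we derive this representation.
In Section~\ref{sec:BM}, we state the theorem.
Section~\ref{sec:proofs} contains the proofs, which rely on no result of \cite{ikg} and on no general minimaxity theorem.

\section{Representation of the double shrinkage estimator\label{sec:rep}}

\subsection{Reduction to two orthogonal blocks}

Let $\bSi$ be the block diagonal matrix with blocks $\V_1,\ldots,\V_k$, and let $\J=(\I_p,\ldots,\I_p)^\top$.
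Since $\J^\top\bSi^{-1}\J=\A^{-1}$, the matrices
$$
\bP_1=\I_{pk}-\bP_2,\qquad \bP_2=\bSi^{-1/2}\J\A\J^\top\bSi^{-1/2}
$$
are orthogonal projections of ranks $d_1=p(k-1)$ and $d_2=p$.
For $j\in\{1,2\}$, write $\bP_j=\bH_j^\top\bH_j$, where $\bH_j$ has $d_j$ orthonormal rows, and set
$$
\Y_j=\bH_j\bSi^{-1/2}\X,\qquad \bth_j=\bH_j\bSi^{-1/2}\bmu,\qquad U_j=\Vert\Y_j\Vert^2.
$$
Then $\Y_1$, $\Y_2$ and $S$ are independent, $\Y_j\sim\Nc_{d_j}(\bth_j,\sigma^2\I_{d_j})$, and the loss (\ref{eqn:loss}) is the squared Euclidean error in $\bth=(\bth_1,\bth_2)$ divided by $\sigma^2$.

Put $\eta=1/\sigma^2$.
In the prior of \cite[Eqs.~(21)--(22)]{ikg}, the vector $\bSi^{-1/2}\bmu$ is centered normal with precision matrix $\eta\sum_j\lambda_j(1-\lambda_j)^{-1}\bP_j$, where $(\lambda_1,\lambda_2)$ stands for their $(\lambda,\xi)$.
Thus $\bth_1$ and $\bth_2$ are independent given the hyperparameters, and the full prior is
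\begin{equation}
\bth_j\mid\lambda_1,\lambda_2,\eta\sim\Nc_{d_j}\Big({\bm 0},\frac{1-\lambda_j}{\lambda_j\eta}\,\I_{d_j}\Big),\qquad
\pi(\lambda_1,\lambda_2,\eta)=\lambda_1^{a-1}\lambda_2^{b-1}\eta^{-c}\quad\text{on }(0,1)^2\times(L,\infty),
\label{eqn:prior}
\end{equation}
with real constants $a$, $b$, $c$ and $L\geq0$.
We assume throughout that
\begin{equation}
\alpha_1=d_1/2+a>0,\qquad \alpha_2=d_2/2+b>0,\qquad m=n/2-(a+b+c)>0.
\label{eqn:const}
\end{equation}
The first two inequalities are needed for the posterior distribution to exist, and the third is a hypothesis of the theorem in \cite{ikg}.

Given the hyperparameters, $\Y_j$ is centered normal with covariance $\I_{d_j}/(\lambda_j\eta)$, and the posterior distribution of $\bth_j$ is normal with mean $(1-\lambda_j)\Y_j$ and covariance $(1-\lambda_j)\I_{d_j}/\eta$.
Hence, on $(0,1)^2\times(L,\infty)$,
\begin{equation}
\pi(\lambda_1,\lambda_2,\eta\mid\X,S)\propto
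\lambda_1^{\alpha_1-1}\lambda_2^{\alpha_2-1}\eta^{\alpha_1+\alpha_2+m}\exp\{-\eta(S+\lambda_1U_1+\lambda_2U_2)/2\},
\label{eqn:post}
\end{equation}
and the posterior mean of $\bth_j$ is $\bthh_j=(1-g_j)\Y_j$, where $g_j=\E(\lambda_j\mid\X,S)\in(0,1)$.
As $\bSi^{1/2}\bH_2^\top\Y_2=\J\bnuh$, in the original coordinates this reads
\begin{equation}
\bmuh_i^{HB}=\X_i-g_1(\X_i-\bnuh)-g_2\,\bnuh,
\label{eqn:HB}
\end{equation}
which is the estimator called HB2 in \cite[Eqs.~(23)--(24)]{ikg}.

\subsection{Shrinkage functions as truncated means}

Let $T$ be a gamma variable with shape $m+1$ and rate $1$.
Given $T=t$, let $W_1$ and $W_2$ be independent gamma variables with shapes $\alpha_1$ and $\alpha_2$ and common rate $t$.
The density of $(W_1,W_2,T)$ is proportional to
\begin{equation}
w_1^{\alpha_1-1}w_2^{\alpha_2-1}t^{\alpha_1+\alpha_2+m}\exp\{-t(1+w_1+w_2)\}.
\label{eqn:gamma}
\end{equation}
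For $x_1,x_2>0$ and $\ell\geq0$, define
$$
\phi_j(x_1,x_2,\ell)=\E(W_j\mid W_1<x_1,\ W_2<x_2,\ T>\ell).
$$
The rescaling $w_j=\lambda_jU_j/S$, $t=\eta S/2$ turns (\ref{eqn:post}) into (\ref{eqn:gamma}) restricted to $w_1<U_1/S$, $w_2<U_2/S$ and $t>LS/2$.
The shrinkage functions of (\ref{eqn:HB}) are therefore
\begin{equation}
U_jg_j/S=\phi_j(U_1/S,\ U_2/S,\ LS/2).
\label{eqn:rep}
\end{equation}
The next proposition lists the properties that are obtained by calculus in Section~5.2 of \cite{ikg}.
We prove it by conditioning in Section~\ref{sec:pf1}.

\begin{prp}
\label{prp:1}
For $j\in\{1,2\}$,
{\rm (a)} $\phi_j(x_1,x_2,\ell)$ is non-decreasing in each of $x_1$, $x_2$ and $-\ell$; and
{\rm (b)} $\phi_j(x_1,x_2,\ell)\leq\alpha_j/m$.
\end{prp}

\section{Minimaxity and admissibility\label{sec:BM}}

The following statement contains Theorem~5 of \cite{ikg}.
Its conditions for minimaxity are the same, while admissibility is asserted there for $c>1$.

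\begin{thm}
\label{thm:main}
Assume $(\ref{eqn:const})$, $p(k-1)\geq3$ and $p\geq3$, and suppose that
\begin{align}
\{2p(k-1)+n-2\}a+2\{p(k-1)-2\}(b+c)&\leq p(k-1)(n-2)/2-2n,\label{eqn:c1}\\
(2p+n-2)b+2(p-2)(a+c)&\leq p(n-2)/2-2n.\label{eqn:c2}
\end{align}
Then, for every $L\geq0$, the estimator $(\ref{eqn:HB})$ is minimax in Model $(\ref{eqn:model})$ under the loss $(\ref{eqn:loss})$.
If in addition $a$, $b$, $c$ and $L$ are positive, it is proper Bayes and admissible.
\end{thm}

Substituting (\ref{eqn:const}) shows that (\ref{eqn:c1}) and (\ref{eqn:c2}) are the cases $j=1$ and $j=2$ of
\begin{equation}
(n+2)\alpha_j/m\leq2(d_j-2).
\label{eqn:cond}
\end{equation}
The proof in Section~\ref{sec:pf2} uses them in this form.

\begin{remark}
Under the loss (\ref{eqn:loss}), the posterior mean is the Bayes rule for the prior (\ref{eqn:prior}) multiplied by $1/\eta$, which is why $c>0$ suffices.
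For $p\geq5$ and $k\geq2$, small positive $a$, $b$ and $c$ satisfy all the conditions as soon as $n>2p/(p-4)$, whereas $c>1$ requires $n>2(3p-4)/(p-4)$.
When $p=5$, these bounds are $n\geq11$ and $n\geq23$.
\end{remark}

\begin{remark}
The passage from a monotone regression to a monotone truncated mean, used below, is familiar from the theory of positive dependence; see Lehmann \cite{leh1966} and Esary and Proschan \cite{ep1972}.
The density (\ref{eqn:gamma}) is multivariate totally positive of order two in $(w_1,w_2,-t)$, so Proposition~\ref{prp:1}(a) could also be deduced from the correlation inequalities in Karlin and Rinott \cite{kr1980}.
Conditional independence makes that theory unnecessary here.
\end{remark}

\section{Proofs\label{sec:proofs}}

We use two classical facts, the monotone likelihood ratio property of an exponential family and Stein's identity \cite{stein1981}.
Their proofs are included for completeness.

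\begin{lem}
\label{lem:1}
{\rm (i)} For each $\tau>0$, let $Z$ have a density proportional to $q(z)e^{-\tau z}$ on a fixed subinterval of $(0,\infty)$.
If $f$ is bounded and non-decreasing on that interval, then $\E_\tau f(Z)$ is non-increasing in $\tau$.

{\rm (ii)} Let $\Y\sim\Nc_d(\bth,\sigma^2\I_d)$, and let $\bh$ be a continuously differentiable vector field with $\Vert\bh(\y)\Vert\leq\Vert\y\Vert$ and ${\rm div}\,\bh\geq0$.
Then $\E\{(\Y-\bth)^\top\bh(\Y)\}=\sigma^2\,\E\{{\rm div}\,\bh(\Y)\}$.
\end{lem}

\noindent\textit{Proof.}
(i) If $Z'$ is an independent copy of $Z$ and $\varepsilon>0$, then $\{f(Z)-f(Z')\}(e^{-\varepsilon Z}-e^{-\varepsilon Z'})\leq0$.
Taking expectations gives $\E_{\tau+\varepsilon}f(Z)=\E_\tau\{f(Z)e^{-\varepsilon Z}\}/\E_\tau(e^{-\varepsilon Z})\leq\E_\tau f(Z)$.

(ii) Apply the divergence theorem on a ball to $\bh$ times the density of $\Y$, and let the radius tend to infinity.
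The boundary term tends to zero, and the two sides converge by dominated and monotone convergence, respectively.
\hfill$\Box$

\subsection{Proof of Proposition~\ref{prp:1}\label{sec:pf1}}

By symmetry, take $j=1$.
Under any distribution for which $\E(W_1\mid Z)$ is non-decreasing in $Z$, the mean $\E(W_1\mid Z<z)$ is non-decreasing in $z$, because raising $z$ adds to the average only values at least as large as those already in it.
To prove (a), we therefore condition on two of the three events $W_1<x_1$, $W_2<x_2$ and $-T<-\ell$, and check that the regression of $W_1$ on the remaining variable $Z$ is non-decreasing.
For $Z=W_1$, there is nothing to check.

Let $Z=-T$.
Given $T=t$, the value of $W_2$ and the event $W_1<x_1$, the density of $W_1$ is proportional to $w^{\alpha_1-1}e^{-tw}$ on $(0,x_1)$.
Its mean $\rho(t)\in(0,x_1)$ does not depend on $W_2$, so the regression is $\rho(T)$.
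By Lemma~\ref{lem:1}(i), $\rho$ is non-increasing, as required.

Let $Z=W_2$.
Conditioning first on $T$ shows that the regression at $W_2=w$ is the conditional mean of $\rho(T)$.
By (\ref{eqn:gamma}), the density of $T$ given $W_2=w$, $W_1<x_1$ and $T>\ell$ is proportional to $q(t)e^{-wt}$ on $(\ell,\infty)$, where $q(t)=t^{\alpha_2+m}e^{-t}\Pr(W_1<x_1\mid T=t)$ is free of $w$.
By Lemma~\ref{lem:1}(i) with $f=-\rho$, the regression is non-decreasing in $w$.
This proves (a).

For (b), enlarge the rectangle to the whole positive orthant.
By (a), $\phi_1\leq\E(W_1)=\alpha_1\E(1/T)=\alpha_1/m$.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}\label{sec:pf2}}

Fix $j$, condition on the other block, and drop the subscript $j$.
Then $g=g(U,S)$, and (\ref{eqn:rep}) and Proposition~\ref{prp:1} show that, for $u,s>0$,
\begin{equation}
u\,g(u,s)\ \text{is non-decreasing in }u,\qquad
g(u,s)/s\ \text{is non-increasing in }s,\qquad
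u\,g(u,s)\leq\alpha s/m.
\label{eqn:three}
\end{equation}
The contribution of this block to the risk is
\begin{equation}
\E\Vert(1-g)\Y-\bth\Vert^2/\sigma^2=d-2\,\E\{(\Y-\bth)^\top g\Y\}/\sigma^2+\E(Ug^2)/\sigma^2,
\label{eqn:block}
\end{equation}
where all terms are finite because $0<g<1$.

By (\ref{eqn:post}), $g(u,s)$ is a ratio of Laplace transforms in $u$ which converge for $u>-s$.
The field $\y\mapsto g(\Vert\y\Vert^2,s)\y$ is thus smooth.
Its divergence is $(d-2)g+2\,\partial(ug)/\partial u\geq(d-2)g$, by the first property in (\ref{eqn:three}).
Lemma~\ref{lem:1}(ii), applied for fixed $S$, gives
\begin{equation}
\E\{(\Y-\bth)^\top g\Y\}\geq(d-2)\sigma^2\,\E(g).
\label{eqn:cross}
\end{equation}

For the last term of (\ref{eqn:block}), a standard sign-change argument suffices.
With $s_0=(n+2)\sigma^2$, the second property in (\ref{eqn:three}) gives
$$
(S-s_0)\,g(U,S)\leq S(S-s_0)\,g(U,s_0)/s_0,
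$$
whatever the sign of $S-s_0$.
The right-hand side has mean zero, since $S$ is independent of $U$ and $\E(S^2)=s_0\E(S)$.
Together with the third property, this yields
\begin{equation}
\E(Ug^2)\leq(\alpha/m)\,\E(Sg)\leq(\alpha/m)(n+2)\sigma^2\,\E(g).
\label{eqn:square}
\end{equation}

Insert (\ref{eqn:cross}) and (\ref{eqn:square}) into (\ref{eqn:block}), average over the other block, and sum over $j$.
By (\ref{eqn:cond}),
\begin{equation}
R(\bom,\bmuh^{HB})\leq pk-\sum_{j=1}^2\{2(d_j-2)-(n+2)\alpha_j/m\}\,\E(g_j)\leq pk.
\label{eqn:risk}
\end{equation}
No estimator has maximum risk below $pk$, because the normal prior in (\ref{eqn:prior}) with fixed $\eta=1$ and $\lambda_1=\lambda_2=\lambda$ has Bayes risk $pk(1-\lambda)$, and $\lambda>0$ can be arbitrarily small.
Thus $\bmuh^{HB}$ is minimax.

Finally, let $a,b,c,L>0$.
Denote by $\Pi$ the prior measure of $\bom$ defined by (\ref{eqn:prior}), and by $f_\pi$ the resulting marginal density of $(\Y_1,\Y_2,S)$, which is positive and finite.
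The measure $d\Pi^*=\eta^{-1}d\Pi$ has finite mass $L^{-c}/(abc)$, so $\int R(\bom,\bthh)\,d\Pi^*<\infty$ by (\ref{eqn:risk}).
The factor $\eta^{-1}$ cancels the weight in the loss, and $\bthh$ is the posterior mean under $\Pi$.
Hence every estimator $\bde$ of $\bth$ satisfies
$$
\int R(\bom,\bde)\,d\Pi^*=\int R(\bom,\bthh)\,d\Pi^*+\int\Vert\bde-\bthh\Vert^2f_\pi\,d\y_1\,d\y_2\,ds.
$$
So $\bthh$ is Bayes for the normalized measure $\Pi^*$.
Moreover, an estimator whose risk nowhere exceeds that of $\bthh$ equals $\bthh$ almost everywhere, and therefore has the same risk.
This proves admissibility.
\hfill$\Box$

\end{document}
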